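# A SHORT PROOF OF THE CAKKT PROPERTY OF THE AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Martínez, and Svaiter proved that, for continuously differentiable problems, a feasible limit point of the safeguarded augmented Lagrangian method satisfies the complementary approximate KKT (CAKKT) condition. They assume that the lower-level multipliers are bounded and that the infeasibility measure satisfies a generalized Łojasiewicz inequality at the point. A short, self-contained proof of this theorem is given under the same assumptions. It uses one decomposition of the multipliers and does not treat bounded and unbounded penalty parameters separately. A converse is also proved: if the inequality fails at a feasible point, then, for some linear objective function, some run of the method converges to that point with multipliers that violate approximate complementarity.

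**Key words.** nonlinear programming, sequential optimality conditions, augmented Lagrangian method, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 49K99, 65K05

## 1. Introduction.

A nonlinear programming solver normally stops when the KKT conditions hold up to a tolerance. The CAKKT condition of Andreani, Martínez, and Svaiter [5] sharpens this test by asking that each product of a multiplier and its constraint value be small, even for equality constraints. The sharper test is useful only if an algorithm can be relied on to pass it. The main theorem of [5], Theorem 5.1 there, gives this guarantee for the augmented Lagrangian method of [1]. It applies at feasible limit points, assuming bounded lower-level multipliers and a generalized Łojasiewicz (GL) inequality for the infeasibility measure $\Phi$.

The mechanism can be seen in the problem

$$\text{Minimize } x \text{ subject to } x^2=0,$$

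for which $\Phi(x)=x^4$. At the stationary point of $x+\rho\Phi(x)/2$, the multiplier estimate $\lambda=\rho x^2$ tends to infinity with $\rho$. However, $|\rho\Phi'(x)|=2$, and so

$$\lambda x^2=\rho\Phi(x)=\frac{\Phi(x)}{|\Phi'(x)|}\,|\rho\Phi'(x)|=\frac{|x|}{2}\to0 .$$

In this paper we reduce the general theorem to this computation. We write the whole vector of multipliers, for both levels of constraints, as a pure penalty multiplier plus a bounded remainder. Multiplying this equation by the constraint gradients shows that $\rho\nabla\Phi$ is bounded. Multiplying it by the constraint values gives complementarity for all active constraints at once.

The proof in [5] expands the gradient of a displaced infeasibility measure and then verifies complementarity in eight situations. These depend on the level and type of the constraint, on its sign, and on whether the penalty parameters are bounded. Here the expansion disappears, and complementarity is checked only for active and for inactive constraints.

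Several ingredients are known. The use of GL to pass from the boundedness of $\rho\nabla\Phi$ to $\rho\Phi\to0$ is due to [5], and the vanishing of inactive multipliers goes back to [1]. The comparison with penalty multipliers underlies an estimate in [5]. It appears explicitly in Kanzow and Krüger [7, Theorem 3.7], who follow Andreani, Haeser, Prado, and Secchin [3]. In [7] a CAKKT-type result is deduced from boundedness of the multipliers under the stronger inequality $\sqrt\Phi\le\nu\|\nabla\Phi\|$, which excludes the example above. Our simplification consists in using the same decomposition for complementarity too, with the lower-level multipliers absorbed in the remainder.

Semidefinite and conic versions of the theorem are given in [4, 2], and related optimality conditions are studied in [6, 9]. We cite these four papers for their results only; our comparison of proofs is with [5] and [7].

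The text is arranged as follows. Section 2 contains the definitions. In section 3 we include, for completeness, a direct proof that local minimizers satisfy CAKKT. In section 4 we prove the main theorem. In section 5 we prove the converse and give an example in which, without GL, the limit point does not satisfy CAKKT. Section 6 contains conclusions.

**Notation.**

- $\|\cdot\|$ is any fixed norm, and $\|\cdot\|_2$ is the Euclidean norm.
- $v_+$ is the componentwise positive part of $v$.
- $\nabla c$ is the matrix whose columns are the gradients of the components of $c$.

## 2. Preliminaries.

The problem under study is

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ \ g(x)\le0,\ \ \underline h(x)=0,\ \ \underline g(x)\le0, \tag{1}$$

where all functions are continuously differentiable on $\mathbb R^n$, and $h$ and $g$ have $m$ and $p$ components. The algorithm penalizes the *upper-level* constraints $h,g$ and keeps the *lower-level* constraints $\underline h,\underline g$ in its subproblems. We collect the constraints in

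$$c=(h,g,\underline h,\underline g):\mathbb R^n\to\mathbb R^q .$$

A vector $y\in\mathbb R^q$ is *admissible* if its components associated with inequalities are nonnegative.

Following [5], a feasible point $x^*$ satisfies *CAKKT* if there are points $x^k\to x^*$ and admissible vectors $y^k$ such that

$$\nabla f(x^k)+\nabla c(x^k)y^k\to0 \tag{2}$$

and

$$\sum_{i=1}^q|y_i^kc_i(x^k)|\to0. \tag{3}$$

Define the upper-level violation and the infeasibility measure by

$$w(x)=(h(x),g(x)_+,0,0)\in\mathbb R^q,\qquad \Phi(x)=\|w(x)\|_2^2 .$$

These definitions give

$$\nabla\Phi(x)=2\nabla c(x)w(x),\qquad w_i(x)c_i(x)=w_i(x)^2,\quad i=1,\dots,q. \tag{4}$$

At a feasible point $x^*$ we have $\Phi(x^*)=0$. Hence the *GL inequality* of [5] for $\Phi$ at $x^*$ says that, in a neighborhood of $x^*$,

$$\Phi(x)\le\varphi(x)\|\nabla\Phi(x)\| \tag{5}$$

for some function $\varphi$ with $\lim_{x\to x^*}\varphi(x)=0$. We may take $\varphi(x^*)=0$.

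## 3. Local minimizers satisfy CAKKT.

By (4), for the penalty multiplier $y=\rho w(x)$ the sum in (3) equals $\rho\Phi(x)$. Combined with the classical penalty argument of McShane [8], this gives [5, Theorem 3.3] directly. The result is not needed in later sections.

THEOREM 3.1. *Every local minimizer $x^*$ of* (1) *satisfies CAKKT.*

*Proof.* CAKKT does not depend on the division into levels, so we place all constraints in the upper level. Let

$$P_\rho(x)=f(x)-f(x^*)+\|x-x^*\|_2^2+\frac\rho2\Phi(x).$$

For small $\delta>0$, the open sets $\{P_\rho>0\}$, $\rho>0$, cover the sphere $\|x-x^*\|_2=\delta$. They increase with $\rho$, so by compactness one of them contains the sphere. For this $\rho$, let $x$ minimize $P_\rho$ on the corresponding closed ball. Then $P_\rho(x)\le P_\rho(x^*)=0$, so $x$ is interior and $\nabla P_\rho(x)=0$. By (4), the admissible vector $y=\rho w(x)$ satisfies

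$$\|\nabla f(x)+\nabla c(x)y\|_2\le2\delta,\qquad \sum_{i=1}^q|y_ic_i(x)|=\rho\Phi(x)\le2[f(x^*)-f(x)].$$

Letting $\delta\to0$ gives (2) and (3). ∎

## 4. The augmented Lagrangian method finds CAKKT points.

We recall the method of [1] in the form considered in [5].

**Algorithm 4.1.** The data are $\rho_1>0$, $r\in(0,1)$, $\gamma>1$, tolerances $\varepsilon_k\downarrow0$, and estimates $\bar\lambda^k\in[\lambda_{\min},\lambda_{\max}]^m$, $\bar\mu^k\in[0,\mu_{\max}]^p$. At iteration $k=1,2,\dots$, let

$$L_k(x)=f(x)+\frac{\rho_k}{2}\left[\left\|h(x)+\frac{\bar\lambda^k}{\rho_k}\right\|_2^2+\left\|\left(g(x)+\frac{\bar\mu^k}{\rho_k}\right)_+\right\|_2^2\right].$$

Find $x^k$, $\underline\lambda^k$, and $\underline\mu^k\ge0$ such that

$$\|\nabla L_k(x^k)+\nabla\underline h(x^k)\underline\lambda^k+\nabla\underline g(x^k)\underline\mu^k\|\le\varepsilon_k, \tag{6}$$

$$\|\underline h(x^k)\|\le\varepsilon_k,\qquad\|\underline g(x^k)_+\|\le\varepsilon_k,\qquad \underline\mu_j^k=0\ \text{ if }\ \underline g_j(x^k)<-\varepsilon_k. \tag{7}$$

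Set $V_j^k=\max\{g_j(x^k),-\bar\mu_j^k/\rho_k\}$ for $j=1,\dots,p$. Choose $\rho_{k+1}\ge\rho_k$ if $k=1$ or

$$\max\{\|h(x^k)\|,\|V^k\|\}\le r\max\{\|h(x^{k-1})\|,\|V^{k-1}\|\}, \tag{8}$$

and choose $\rho_{k+1}\ge\gamma\rho_k$ otherwise.

**Remarks.**

- The multipliers computed by the method form the admissible vector
$$y^k=(\lambda^k,\mu^k,\underline\lambda^k,\underline\mu^k),\qquad \lambda^k=\bar\lambda^k+\rho_kh(x^k),\quad \mu^k=(\bar\mu^k+\rho_kg(x^k))_+ .$$
The vector inside the norm in (6) is $\nabla f(x^k)+\nabla c(x^k)y^k$. Thus (2) holds.
- Formula (60) of [5] has the factor $\rho$ instead of $\rho/2$, although the multipliers used there correspond to $\rho/2$. The theorem below covers both readings. A run with the factor $\rho$ is a run of Algorithm 4.1 for $f/2$ with halved lower-level multipliers, and $f$ and $f/2$ have the same CAKKT points.

THEOREM 4.1 (Theorem 5.1 of [5]). *Let $x^*$ be a feasible limit point of a sequence generated by Algorithm* 4.1. *Suppose that $\{\underline\lambda^k\}$ and $\{\underline\mu^k\}$ are bounded and that* (5) *holds at $x^*$. Then $x^*$ satisfies CAKKT. Indeed,* (2) *and* (3) *hold with the computed multipliers along every subsequence that converges to $x^*$.*

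*Proof.* Let $x^k\to x^*$ for $k\in K$. Limits and bounds are taken along $K$ unless stated otherwise. Only (3) remains to be proved. Write

$$y^k=\rho_kw(x^k)+b^k. \tag{9}$$

The sequence $\{b^k\}$ is bounded, because its four blocks are

$$\bar\lambda^k,\qquad (\bar\mu^k+\rho_kg(x^k))_+-(\rho_kg(x^k))_+\in[0,\mu_{\max}]^p,\qquad\underline\lambda^k,\qquad\underline\mu^k.$$

Multiply (9) by $\nabla c(x^k)$. By (4) and (2),

$$\frac{\rho_k}{2}\nabla\Phi(x^k)=\nabla c(x^k)y^k-\nabla c(x^k)b^k$$

is bounded. Hence (5) gives $\rho_k\Phi(x^k)\to0$.

Now multiply the $i$th component of (9) by $c_i(x^k)$. By (4),

$$y_i^kc_i(x^k)=\rho_kw_i(x^k)^2+b_i^kc_i(x^k). \tag{10}$$

If $c_i(x^*)=0$, both terms on the right tend to zero, the first being at most $\rho_k\Phi(x^k)$.

If $c_i(x^*)<0$, we claim that $y_i^k=0$ for large $k\in K$. At the lower level this follows from (7). If $c_i=g_j$ and $\mu_j^k>0$ for infinitely many $k\in K$, then for these $k$

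$$-\frac{\mu_{\max}}{\rho_k}<g_j(x^k)=V_j^k\to g_j(x^*)<0. \tag{11}$$

So the nondecreasing sequence $\{\rho_k\}_{k\ge1}$ has a bounded subsequence and is therefore bounded. Consequently (8) holds at all but finitely many iterations, and $V^k\to0$. This contradicts (11) and proves (3). ∎

## 5. The role of the GL assumption.

The proof above uses GL only to obtain $\rho_k\Phi(x^k)\to0$. Without GL, identity (10) and the vanishing of the inactive multipliers still give

$$\sum_{i=1}^q|y_i^kc_i(x^k)|-\rho_k\Phi(x^k)\to0\qquad(k\in K).$$

Thus, under the other assumptions of Theorem 4.1, the computed multipliers satisfy (3) if and only if $\rho_k\Phi(x^k)\to0$.

We now show that GL is the weakest condition on the constraints that ensures this for all objective functions and all such runs. The result is analogous to the characterization in [3] of the constraint qualification needed for bounded multipliers. Like the counterexample in [5], it uses the freedom in the choice of $\rho_{k+1}$ that the algorithm allows.

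THEOREM 5.1. *Suppose that $\Phi$ does not satisfy GL at the feasible point $x^*$. Then there are a linear function $f$ and a run of Algorithm* 4.1, *with $\bar\lambda^k,\bar\mu^k,\underline\lambda^k,\underline\mu^k$ all zero, such that $x^k\to x^*$ and $\sum_i|y_i^kc_i(x^k)|=1$ for all $k$.*

*Proof.* There is a sequence $x^k\to x^*$ with $\Phi(x^k)>0$ along which $\nabla\Phi(x^k)/\Phi(x^k)$ is bounded. Otherwise (5) would hold near $x^*$ with $\varphi=\Phi/\|\nabla\Phi\|$ where $\Phi>0$, and $\varphi=0$ elsewhere.

Let $\rho_k=1/\Phi(x^k)$, which tends to infinity. Passing to a subsequence, we may assume that $\rho_{k+1}\ge\gamma\rho_k$ and that $\rho_k\nabla\Phi(x^k)/2$ converges to some vector $v$. These penalty parameters are allowed whatever the outcome of (8).

Take $f(x)=-v^Tx$. Then $\nabla L_k(x^k)=-v+\rho_k\nabla\Phi(x^k)/2\to0$. Also $\underline h(x^k)\to0$ and $\underline g(x^k)_+\to0$, so (6) and (7) hold for suitable $\varepsilon_k\downarrow0$. Finally, $y^k=\rho_kw(x^k)$, and (4) gives $\sum_i|y_i^kc_i(x^k)|=\rho_k\Phi(x^k)=1$. ∎

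**Counterexample.** Theorem 5.1 concerns the computed sequence, as does the counterexample in [5]. Neither excludes that the limit point satisfies CAKKT through another sequence. To see that the point itself may fail CAKKT, consider

$$\text{Minimize } x\text{ subject to } g(x)\le0,\qquad g(x)=e^{-x}\int_0^xt^2\sin^2(1/t)\,dt .$$

The function $g$ is continuously differentiable, has the sign of $x$, and satisfies $g'\ge-g$. Equality holds at the points $x_k=1/(k\pi)$.

With $\bar\mu^k=0$ and $\rho_k=g(x_k)^{-2}$, we have

$$L_k'(x_k)=1+\rho_kg(x_k)g'(x_k)=0 .$$

A subsequence with $\rho_{k+1}\ge\gamma\rho_k$ is therefore a run of Algorithm 4.1, and it converges to the feasible point $0$. On the other hand, for every $x$ and every $\mu\ge0$,

$$|1+\mu g'(x)|+|\mu g(x)|\ge1+\mu\,[g'(x)+g(x)]\ge1 .$$

Hence no sequence satisfies both (2) and (3), and $0$ is not a CAKKT point.

## 6. Conclusions.

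When the lower-level multipliers are bounded, the multipliers of the safeguarded augmented Lagrangian method stay within a bounded distance of pure penalty multipliers. Near a feasible limit point, the complementarity residual is then $\rho_k\Phi(x^k)$ up to a vanishing error, and $\rho_k\nabla\Phi(x^k)$ is bounded. The GL inequality is exactly the condition that makes this residual tend to zero for all objective functions and all such runs.

## REFERENCES

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints*, SIAM J. Optim., 18 (2007), pp. 1286–1309.

[2] R. Andreani, W. Gómez, G. Haeser, L. M. Mito, and A. Ramos, *On optimality conditions for nonlinear conic programming*, Math. Oper. Res., 47 (2022), doi:10.1287/moor.2021.1203.

[3] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin, *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, preprint, Optimization Online, 2025; revised 2026.

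[4] R. Andreani, G. Haeser, and D. S. Viana, *Optimality conditions and global convergence for nonlinear semidefinite programming*, Math. Program., 180 (2020), pp. 203–235.

[5] R. Andreani, J. M. Martínez, and B. F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim., 20 (2010), pp. 3533–3554.

[6] R. Andreani, A. Ramos, A. A. Ribeiro, L. D. Secchin, and A. R. Velazco, *On the convergence of augmented Lagrangian strategies for nonlinear programming*, IMA J. Numer. Anal., 42 (2022).

[7] C. Kanzow and J. Krüger, *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization*, preprint, arXiv:2606.25567, 2026.

[8] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[9] R. W. Prado, S. A. Santos, and L. E. A. Simões, *On the fulfillment of the complementary approximate Karush-Kuhn-Tucker conditions and algorithmic applications*, J. Optim. Theory Appl., 197 (2023).
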